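# LIMITS OF BEST LINEAR UNBIASED PREDICTION WHEN STATIONS MERGE: EXACT AND NOISY READINGS OF DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A monitoring network can be improved by taking several measurements very close to one of its stations. We determine what such a cluster measures as it shrinks to a point along an arbitrary path. The field is stationary, continuous in quadratic mean and nondegenerate (a spectral density suffices), with a smooth regression mean. The size of the cluster is bounded, or arbitrary if the spectral density is bounded below by an inverse power.

We prove that the cluster acts in the limit as a reading of derivatives of the field. Although the measurements are exact, the reading can carry an error uncorrelated with the field. For an isotropic field in $\mathbb R^m$ with exactly $r$ derivatives, clusters of at most $k$ stations can produce such an error if and only if $m\ge2$ and $1\le r\le k-2$. For $r=1$ we list all the limits. For radially nonincreasing spectral densities and bounded clusters we find an algebraic constraint on the limits. When $1\le r<\infty$, it is the only constraint on the readings along a subspace of large enough codimension. Finally we give the exact condition under which three merging stations determine the tangent plane of a differentiable isotropic field in $\mathbb R^2$.

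**Key words:** Best linear unbiased predictor, kriging, merging stations, differentiability in quadratic mean, Hermite interpolation, network design.

## 1. Introduction and summary:

The accuracy of a map interpolated from a network need not depend continuously on the positions of the stations. Let $s(x;X)$ be the error variance of the best linear unbiased predictor of a random field $Z$ at $x$, from a network $X$ containing the origin. Cabannes (1980, Theorem 3.1) let one new station approach an old one in a fixed direction. For a differentiable isotropic field he computed the drop in $s$ that survives in the limit. For a covariance $\sigma^2(1-ah+o(h))$, $a>0$, he showed that none survives. He also proposed, without proof, that three close stations forming an angle determine the tangent plane.

We replace the pair of stations by a cluster $Y$ shrinking to the origin in any manner. In Section 2 we attach to $Y$ a matrix $W_Y$, with $0\le W_Y\le I$, which depends neither on the rest of the network nor on the mean. For nondegenerate stationary fields, isotropic or not, and under the size condition of the abstract, we prove that

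$$s(x;X\cup Y)=s(x;X)-c_x'\,\Phi(W_Y)\,c_x+o(1), \tag{1.1}$$

with $c_x$ and $\Phi$ explicit. An eigenvector of $W_Y$ with eigenvalue $w$ stands for a derivative of $Z$ read with error variance $1/w-1$.

Eigenvalues strictly between 0 and 1 can persist in the limit. Take $K(h)=(1+h)e^{-h}$ in the plane, with known mean and $X=\{0\}$, and add the two stations $(\pm h,\kappa h^{3/2})$. As $h\to0$,

$$s(x;X\cup Y)\to 1-e^{-2|x|}\Big[(1+|x|)^2+x_1^2+\frac{3\kappa^2}{3\kappa^2+2}\,x_2^2\Big]. \tag{1.2}$$

Three exact measurements have become exact readings of $Z(0)$ and $\partial_1Z(0)$, together with a reading of $\partial_2Z(0)$ with error variance $2/(3\kappa^2)$.

In Section 3 we study which limits occur for fields that are equally smooth in all directions. Theorem 3.1 gives the algebraic constraint and its converse. Theorem 3.2 says exactly when noisy limits exist, and lists all limits for fields with exactly one derivative. Theorem 3.3 proves Cabannes' proposal and finds how flat the triangle may become.

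The predictor is that of Goldberger (1962). Merging nodes in polynomial interpolation lead to spaces of differential operators closed under differentiation; see de Boor and Ron (1990) and de Boor (2006). For $k$ stations and a field with at least $k-1$ derivatives, the exactness of all limits is essentially contained in Ancona and Letendre (2023) and Gass and Stecconi (2023). We borrow their use of Kergin interpolation. Stein (2011) works out clusters of fixed shape for rough fields. The flat limit (Barthelmé et al. 2022, and references there) rescales a whole network of fixed shape. Crary and Stormann (2015) study twin stations in computed optimal designs.

Our contribution concerns clusters that outnumber the available derivatives and degenerate in shape, which is where noisy limits arise. These limits resemble the "strange term" that Cioranescu and Murat (1982) obtained from many small holes in a domain.

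## 2. The model; the matrix of a cluster; and a limit updating theorem:

We assume the following model.

1) $Z(x)=f(x)'a+Z_0(x)$, $x\in\mathbb R^m$, where $f$ is known and continuous and $a$ is unknown. The matrix $F=(f(x))_{x\in X}$ has full row rank. A known mean is allowed, in which case $f$ is absent.

2) $Z_0$ is centered, stationary and continuous in quadratic mean, with known spectral measure $\mu$. No nonzero finite sum $\sum_j g_j(\omega)e^{\mathrm i\omega\cdot y_j}$ with polynomial $g_j$ vanishes $\mu$-almost everywhere. By analyticity, this nondegeneracy holds whenever $\mu$ has a nonzero absolutely continuous part.

3) A *cluster* is a finite set $Y$ containing $0$ and at least one other point. We consider sequences of clusters with radius $h=\max_{y\in Y}|y|\to0$, and omit the sequence index. For some integer $N\ge1$, the function $f$ is $C^N$ near $0$ and one of the following holds:

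 (A) the clusters have at most $N+1$ stations;

 (B) $\mu(d\omega)\ge c(1+|\omega|)^{-2N}d\omega$ with $c>0$, and the sizes are arbitrary.

Let $H$ be the Hilbert space spanned by $Z_0$, with norm $\|\cdot\|$. The map $Z_0(x)\mapsto e^{\mathrm i\omega\cdot x}$ extends to an isometry into $L^2(\mu)$. We call the image of a variable its *symbol*. A bounded sequence in $L^2(\mu)$ that converges pointwise also converges weakly.

Real polynomials carry the inner product $\langle p,g\rangle=p(\partial)g(0)$, with norm $|p|$. It satisfies $\langle p,x_lg\rangle=\langle\partial_lp,g\rangle$. Put

$$\mathcal D=\{p:\ \deg p\le N,\ p(0)=0,\ p(\mathrm i\omega)\in L^2(\mu)\}.$$

For $p\in\mathcal D$, the derivative $p(\partial)Z(0)$ exists as the limit in quadratic mean of the same derivative of the mollified field. Its centered part has symbol $p(\mathrm i\omega)$. We identify $\mathcal D$ with $\mathbb R^d$ through an orthonormal basis $p_1,\dots,p_d$. With $y$ running over $Y\setminus\{0\}$, we write:

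- $R(x)=Z_0(x)-Z_0(0)-\sum_jp_j(x)\,p_j(\partial)Z_0(0)$, the remainder;
- $M=(p_j(y))_{y,j}$;
- $\Sigma$ for the covariance matrix of the $R(y)$;
- $\lambda[u]=\sum_y\lambda_y\{u(y)-u(0)\}$, for real weights $\lambda$ and a function $u$.

Thus $M'\lambda\in\mathcal D$ and

$$\lambda[Z_0]=(M'\lambda)(\partial)Z_0(0)+\lambda[R]. \tag{2.1}$$

By (2.1) and nondegeneracy, $MM'+\Sigma$ is positive definite. The *matrix of the cluster* is

$$W_Y=M'(MM'+\Sigma)^{-1}M. \tag{2.2}$$

Equivalently,

$$z'W_Yz=\max_\lambda\big\{2z'M'\lambda-|M'\lambda|^2-\|\lambda[R]\|^2\big\}. \tag{2.3}$$

Hence $0\le W_Y\le I$, the matrix increases with $Y$, and it may be computed in any basis of the space of weights.

We shall use Kergin interpolation, in the form given by Micchelli and Milman (1980). For nodes $y_0,\dots,y_N$, with repetitions allowed, and $u\in C^N$, put

$$\mathcal Ku(x)=\sum_{j=0}^N\int D^ju\Big(\sum_{i\le j}\theta_iy_i\Big)[x-y_0,\dots,x-y_{j-1}]\,d\theta .$$

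The $j$th integral is over the standard $j$-simplex, of mass $1/j!$. The operator $\mathcal K$ projects onto the polynomials of degree at most $N$, and $\mathcal Ku=u$ at the nodes. The formula is continuous in the nodes, gives the Taylor polynomial when they all vanish, and applies to $H$-valued $u$.

Put $g_\lambda=\sum_{1\le|\alpha|\le N}\lambda[x^\alpha]\,x^\alpha/\alpha!$. Its orthogonal projection on $\mathcal D$ is $M'\lambda$. Under (A) we have $\lambda[u]=g_\lambda(\partial)(\mathcal Ku)(0)$, and so, uniformly in $\lambda$,

$$\lambda[u]=g_\lambda(\partial)u(0)+o(|g_\lambda|). \tag{2.4}$$

**Lemma 2.1:** Suppose that $\lambda[Z_0]$ stays bounded in $H$. Then $M'\lambda$ stays bounded and $\lambda[R]\to0$ weakly. For scalar $u$ of class $C^N$ on a fixed ball about $0$, we eventually have $|\lambda[u]|\le C\|u\|_{C^N}$, and

$$\lambda[u]-(M'\lambda)(\partial)u(0)\to0 .$$

**Proof:** We first show that $g_\lambda$ is bounded, that the bound on $\lambda[u]$ holds, and that $\lambda[u]-g_\lambda(\partial)u(0)\to0$.

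Assume (A). If $|g_\lambda|\to\infty$ along a subsequence, we may suppose that $g_\lambda/|g_\lambda|\to g\ne0$. By (2.4), the symbols of $\lambda[Z_0]/|g_\lambda|$ tend pointwise to $g(\mathrm i\omega)$, while their norms tend to zero. Fatou's lemma then contradicts nondegeneracy. So $g_\lambda$ is bounded, and the other two claims follow from Kergin's formula.

Assume (B). Since $\mu$ is finite, $N>m/2$. Fourier inversion and the Cauchy–Schwarz inequality bound $|\lambda[u]|$, for compactly supported $u\in C^N$, by a constant times the $L^2$ Sobolev norm of order $N$. Let $\chi$ be a smooth cutoff equal to 1 on the unit ball. Multiplying $u$ by a fixed dilate of $\chi$ gives the $C^N$ bound, and hence bounds $g_\lambda$. If $Tu$ is the Taylor polynomial of degree $N$, the Sobolev norm of $\chi(x/h)(u-Tu)$ tends to zero. This gives the third claim.

Now take any subsequence along which $g_\lambda\to g$. The symbols of $\lambda[Z_0]$ tend pointwise to $g(\mathrm i\omega)$, so $g\in\mathcal D$ by Fatou's lemma. Therefore $M'\lambda\to g$. By (2.1), the symbols of $\lambda[R]$ are bounded in norm and tend pointwise to zero. All the assertions follow. Q.E.D.

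Let $e(x)=Z(x)-\hat Z(x)$ be the prediction error from the network $X$. Let $e_J$ be the vector of errors made in predicting the derivatives $p_j(\partial)Z(0)$ from $X$. Put

$$S=\operatorname{Var}e_J,\qquad c_x=\operatorname{cov}(e_J,e(x)),\qquad \Phi(W)=\{I+W(S-I)\}^{-1}W .$$

Nondegeneracy makes $S$ positive definite. For $0\le W\le I$ the inverse exists, because the eigenvalues of $W^{1/2}(S-I)W^{1/2}$ exceed $-1$. Let $C_X$ and $C_{X\cup Y}$ be the covariance functions of the prediction errors from the two networks.

**Theorem 2.2:** (Limit updating theorem) Under assumptions 1)–3), uniformly for $x,\tilde x$ in compact sets,

$$C_{X\cup Y}(x,\tilde x)=C_X(x,\tilde x)-c_x'\,\Phi(W_Y)\,c_{\tilde x}+o(1). \tag{2.5}$$

Moreover, $C_{X\cup Y}$ converges pointwise if and only if $W_Y$ converges, and each limit determines the other.

**Proof:** Any linear unbiased predictor from $X\cup Y$ is $\hat Z(x)+\lambda[e]$ plus a combination of the old observations with identically zero mean. Such a combination is uncorrelated with every error $e(\cdot)$. The new error is therefore $e(x)-Pe(x)$, where $P$ projects on the span of the $e(y)$, $y\in Y$. This is the updating argument of Cabannes (1980, Theorem 2.1), which he credits to Y.-C. Yao.

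Take any sequence of weights with $\lambda'(MSM'+\Sigma)\lambda=1$. By (2.1), Lemma 2.1 applies. Consider the variable $\lambda[Z]-(M'\lambda)(\partial)Z(0)$. Its prediction weights on $X$ are a fixed linear function of its covariances with the old observations and of $\lambda[f]-(M'\lambda)(\partial)f(0)$. Both tend to zero by the lemma. Hence, in $H$,

$$\lambda[e]=\lambda'Me_J+\lambda[R]+o(1).$$

Since $\lambda[R]\to0$ weakly, we obtain

$$\|\lambda[e]\|^2\to1,\qquad \operatorname{cov}(\lambda[e],U)=\lambda'Mc_U+o(1),$$

where $c_U=\operatorname{cov}(e_J,U)$. This is uniform for $U$ in compact subsets of $H$. It is also uniform in $\lambda$, because the sequence was arbitrary. Maximizing $\operatorname{cov}(\lambda[e],U)^2/\|\lambda[e]\|^2$ gives

$$\|PU\|^2=c_U'M'(MSM'+\Sigma)^{-1}Mc_U+o(1).$$

From (2.2) we have

$$\{I+W_Y(S-I)\}M'=M'(MM'+\Sigma)^{-1}(MSM'+\Sigma),$$

so that

$$M'(MSM'+\Sigma)^{-1}M=\Phi(W_Y). \tag{2.6}$$

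Polarization and the continuity of $x\mapsto e(x)$ now give (2.5).

The components of $e_J$ lie in the closed span of the $e(x)$. Thus $v'c_x=0$ for all $x$ forces $v'Sv=0$, and so the $c_x$ span $\mathbb R^d$. Finally, $\Phi$ is continuous on the compact set $\{0\le W\le I\}$. It is injective, since $B=\Phi(W)$ gives

$$I-(S-I)B=\{I+(S-I)W\}^{-1},\qquad W=B\{I-(S-I)B\}^{-1}.$$

This proves the last assertion. Q.E.D.

To interpret a limit, write $W=\sum w_iv_iv_i'$ with orthonormal $v_i$ and $0<w_i\le1$. Apply (2.6) to the matrix $M$ with rows $v_i'$ and to $\Sigma=\operatorname{diag}(1/w_i-1)$. The limit of (2.5) is then exactly the error covariance obtained by adding to $X$ readings of the $v_i(\partial)Z(0)$. Their errors have variances $1/w_i-1$ and are uncorrelated with each other and with $Z$.

The error variance with which a general $p\in\mathcal D$ is read is

$$q(p)=\sup_z\{2z'p-z'Wz\}-|p|^2 .$$

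This equals $\sum(1/w_i-1)\langle p,v_i\rangle^2$ on the range of $W$, and is infinite elsewhere. We extend $q$ by $q(p)=q(p-p(0))$, with $q=\infty$ outside $\mathbb R\oplus\mathcal D$, and put

$$E=\{p:q(p)<\infty\},\qquad E_0=\{p:q(p)=0\}.$$

These are the derivatives that are read, and those that are read exactly. The limit is *exact* if $E=E_0$, that is, if $W$ is a projector. Otherwise it is *noisy*.

The next lemma is the usual Γ-convergence description of a limit of quadratic forms.

**Lemma 2.3:** Let $W_Y\to W$ and $p\in\mathcal D$. If $M'\lambda\to p$, then $\liminf\|\lambda[R]\|^2\ge q(p)$. If $q(p)<\infty$, there are weights with $M'\lambda\to p$ and $\|\lambda[R]\|^2\to q(p)$.

**Proof:** The first claim follows by passing to the limit in (2.3) and maximizing over $z$. For the second, write $p=Wz$ and take $\lambda=(MM'+\Sigma)^{-1}Mz$. Then $M'\lambda=W_Yz\to p$, and $\|\lambda[R]\|^2=z'W_Yz-|W_Yz|^2\to q(p)$. Q.E.D.

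## 3. Application to the classification of limits and to network design:

We say that $Z$ has *order* $r$, where $0\le r\le\infty$, if $p(\mathrm i\omega)\in L^2(\mu)$ exactly when $\deg p\le r$. Every isotropic field has an order. Indeed, the average of $|p(\mathrm i\omega)|^2$ over the sphere of radius $\rho$ is a polynomial in $\rho$ of degree $2\deg p$, with positive leading coefficient. The same argument applies if $\mu$ lies between two positive multiples of an isotropic measure. The Matérn field of smoothness $\nu$ has order $\lceil\nu\rceil-1$ and satisfies (B).

Throughout this section the model of Section 2 holds, $Z$ has order $r$, and $f$ is smooth near $0$. Then $Z_0$ is $C^r$ in quadratic mean. If $r<\infty$ we take $N\ge r$. The basis of $\mathcal D$ is $x^\alpha/\sqrt{\alpha!}$, $1\le|\alpha|\le r$, and $R$ is the Taylor remainder of order $r$. If $r=\infty$, the same description holds with $N$ in place of $r$.

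Our constructions use the following source of noise. Let $1\le r<\infty$. Choose $A_1,\dots,A_r$ such that $\sum_iA_ii^n$ equals 1 for $n=1$ and 0 for $2\le n\le r$. Applying these weights to $x\prod_{i=1}^r(x-i)$ shows that $\sum_iA_ii^{r+1}\ne0$. For a unit vector $v$ and $t>0$, write

$$\sum_{i=1}^rA_iR(itv)=\sigma_v(t)\,\zeta_v(t),\qquad \sigma_v(t)\ge0,\quad\|\zeta_v(t)\|=1. \tag{3.1}$$

Then $\sigma_v(t)=o(t^r)$ as $t\to0$. The symbol of the left side, divided by $t^{r+1}$, tends pointwise to a nonzero multiple of $(v\cdot\omega)^{r+1}$. This limit is not in $L^2(\mu)$, so Fatou's lemma gives $\sigma_v(t)/t^{r+1}\to\infty$. Consequently the symbol of $\zeta_v(t)$ tends pointwise to zero, and $\zeta_v(t)\to0$ weakly. By choosing $t_1,t_2,\dots$ successively, we can therefore make any finite family $\zeta_{v_l}(t_l)$ asymptotically orthonormal, with all $t_l\to0$. The $v_l$ need not be distinct.

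**Theorem 3.1:**

(a) Assume one of the following:

- the clusters have bounded size, and $\mu$ has a density lying between two positive multiples of a nonincreasing function of $|\omega|$;
- the sizes are arbitrary, and $\mu$ has a density lying between two positive multiples of $(1+|\omega|)^{-2\nu-m}$, $\nu>0$.

Then every limit satisfies

$$\partial_lE\subset E_0,\qquad l=1,\dots,m. \tag{3.2}$$

(b) Conversely, and without these spectral conditions, let $1\le j\le r<\infty$. Let $\Pi$ be the space of polynomials of degree at most $j$ in the first $m_0\ge1$ coordinates. Let $q^*$ be any nonnegative quadratic form on a subspace $E^*$ of $\Pi$ whose null space $E_0^*$ contains the constants and every $\partial_lE^*$. Put

$$b=\dim E^*-\dim E_0^*,\qquad m_1=\dim\Pi-\dim E^*_0 .$$

If $m\ge m_0+m_1$, some sequence of clusters of $\dim\Pi+br$ stations has a limit with the following property. Among polynomials in the first $m_0$ coordinates, $q=q^*$ on $E^*$ and $q=\infty$ off $E^*$.

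**Proof of (a):** Let $p\in E$ with $p(0)=0$, and take the weights of Lemma 2.3. Then $\lambda[Z_0]$ is bounded; call its symbol $\phi$. By Lemma 2.1, $\lambda[u]\to p(\partial)u(0)$ for smooth $u$.

Put $\tilde\lambda_y=y_l\lambda_y$ and $\tilde p=\partial_lp-\partial_lp(0)$. Since $\tilde\lambda[u]=\lambda[x_l(u-u(0))]$, we have $M'\tilde\lambda\to\tilde p$. The symbol of $\tilde\lambda[Z_0]$ is $\psi-\psi(0)$, where

$$\psi(\omega)=\lambda[x_le^{\mathrm i\omega\cdot x}]=-\mathrm i\,\partial_l\phi(\omega).$$

By Lemma 2.1, $\psi$ is uniformly bounded on bounded sets and tends pointwise to $(\partial_lp)(\mathrm i\omega)$. It suffices to prove that

$$\lim_{T\to\infty}\limsup\int_{|\omega|>T}|\psi|^2\,d\mu=0. \tag{3.3}$$

Indeed, $\psi$ then converges in $L^2(\mu)$. So $\tilde\lambda[R]\to0$ by (2.1), and $q(\tilde p)=0$ by Lemma 2.3.

*Clusters of at most $k$ stations.* Let $B_\rho$ be the ball of radius $\rho$ about $0$. We claim that

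$$\|\partial_l\phi\|_{L^2(B_\rho)}\le C_{k,m}\,(h+1/\rho)\,\|\phi\|_{L^2(B_\rho)}. \tag{3.4}$$

First consider sums $\varphi$ of $k$ exponentials $e^{\mathrm i\omega\cdot y_j}$, with complex coefficients and $|y_j|\le1$. Each has the form $L(\mathcal Ke^{\mathrm i\omega\cdot x})$. Here $\mathcal K$ has the $k$ nodes $y_j$, and $L$ is a functional on the polynomials of degree less than $k$.

The pairs consisting of such nodes and a functional of norm one form a compact set. On this set $L(\mathcal Ke^{\mathrm i\omega\cdot x})$ varies continuously in $C^1(\bar B_2)$. It is entire in $\omega$ and not identically zero, since its Taylor coefficients of order less than $k$ are $\mathrm i^{|\alpha|}L(x^\alpha)/\alpha!$. Hence

$$\|\partial_l\varphi\|_{L^2(B_2)}\le C\|\varphi\|_{L^2(B_1)}.$$

Let $\delta=\min(\rho,1/h)$. By translation and dilation, the norm of $\partial_l\phi$ on any ball of radius $2\delta$ is at most $C/\delta$ times the norm of $\phi$ on the concentric ball of radius $\delta$. Take as centers a maximal $\delta$-separated subset of $\bar B_{\rho-\delta}$. The small balls lie in $B_\rho$ and have bounded overlap, and the large balls cover $B_\rho$. Summing proves (3.4).

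A nonincreasing integrable radial density equals $\int 1_{\{|\omega|<\rho\}}\,\pi(d\rho)$ almost everywhere, for some positive measure $\pi$. Only radii $\rho>T$ contribute to the integral in (3.3). By (3.4), that integral is at most $C(h+1/T)^2\int|\phi|^2d\mu$, which proves (3.3).

*Clusters of arbitrary size.* Fix $\delta>0$, and let $\chi$ be the cutoff of Lemma 2.1. Once $h<\delta$ we have $\psi=\phi*G_\delta$, where $G_\delta$ is the suitably normalized Fourier transform of $x_l\chi(x/\delta)$. It is a Schwartz function with $L^1$ norm $C\delta$.

The weight $V(\omega)=(1+|\omega|)^{-\nu-m/2}$ always satisfies $V(\omega)\le V(\omega-\vartheta)/V(\vartheta)$. It also satisfies $V(\omega)\le CV(\omega-\vartheta)$ when $|\omega|>T$ and $|\vartheta|\le T$. By Young's inequality,

$$\|\psi V\|_{L^2(|\omega|>T)}\le\Big(C\delta+\int_{|\vartheta|>T}\frac{|G_\delta(\vartheta)|}{V(\vartheta)}\,d\vartheta\Big)\|\phi V\|_{L^2}.$$

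Letting $T\to\infty$ and then $\delta\to0$ proves (3.3).

**Proof of (b):** Write points as $(\xi,\eta)\in\mathbb R^{m_0}\times\mathbb R^{m_1}$. Any further coordinates of the stations will be zero. Choose $z_1,\dots,z_b\in E^*$ with $q^*(p)=\sum_{l\le b}\langle p,z_l\rangle^2$. Let $z_{b+1},\dots,z_{m_1}$ be a basis of the orthogonal complement of $E^*$ in $\Pi$.

Every $z_l$ is orthogonal to $E_0^*$, so $z_l(0)=0$. Since $\langle p,\xi^\alpha z_l\rangle=\langle\partial^\alpha p,z_l\rangle$, we also have

$$\langle p,uz_l\rangle=0\quad\text{for } p\in E^* \text{ and every polynomial } u(\xi) \text{ with } u(0)=0. \tag{3.5}$$

*The stations.* Let $v_l$ be the unit vector of the $\eta_l$-axis. For $l\le b$, choose $t_l\to0$ so that the $\zeta_l=\zeta_{v_l}(t_l)$ are asymptotically orthonormal, and put $\kappa_l=t_l/\sigma_{v_l}(t_l)$. Then $\kappa_l\to\infty$. Put $\kappa=\max(1,\kappa_1,\dots,\kappa_b)^r$, and set $\kappa_l=\kappa$ for $l>b$. Define

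$$\Gamma(\xi)=\big(\xi,\ \kappa_1z_1(\xi),\dots,\kappa_{m_1}z_{m_1}(\xi)\big).$$

The cluster consists of the *grid stations* $\Gamma(\epsilon\alpha)$, for multi-indices $|\alpha|\le j$, and the *axis stations* $it_lv_l$, for $1\le i\le r$ and $l\le b$. The number $\epsilon$ will be chosen last. Split any weights accordingly as $\lambda=\lambda^0+\sum_{l\le b}\lambda^l$.

The points $\epsilon\alpha$ are unisolvent for $\Pi$. Thus the grid weights $\lambda^0$ correspond bijectively to the $g\in\Pi$ with $g(0)=0$, through

$$\langle g,u\rangle=\lambda^0[u]=\lambda[u],\qquad u\in\Pi.$$

As $\epsilon\to0$, the interpolant of a $C^j$ function at these points tends to its Taylor polynomial. For fixed $\Gamma$, apply this to $R\circ\Gamma$, whose derivatives through order $j$ vanish at $0$. Apply it also to $u\circ\Gamma$ for each monomial $u$ of degree at most $r$. Only finitely many functions are involved. We can therefore choose $\epsilon$ at each stage so small that the cluster shrinks and, uniformly in $g$,

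$$\lambda^0[R]=o(|g|),\qquad \lambda^0[u]=\langle g,u\circ\Gamma\rangle+o(|g|). \tag{3.6}$$

The axis weights $\lambda^l$ correspond bijectively to their moments $\beta_{l,n}=\lambda^l[\eta_l^n]$, $1\le n\le r$. They annihilate every monomial that is not a power of $\eta_l$. By (3.1) and $R(it_lv_l)=o(t_l^r)$,

$$\lambda^l[R]=\beta_{l,1}\,\zeta_l/\kappa_l+o\Big(\sum_{n=2}^r|\beta_{l,n}|\Big). \tag{3.7}$$

Pass to a subsequence along which $W_Y$ converges.

*Every element of $E^*$ is read.* Let $p\in E^*$ with $p(0)=0$. Take $g=p$, $\beta_{l,1}=-\kappa_l\langle p,z_l\rangle$, and $\beta_{l,n}=0$ for $n\ge2$. For $u=\eta_l$ with $l\le b$, the grid and axis contributions cancel. For every other monomial involving $\eta$ we have $\langle p,u\circ\Gamma\rangle=0$, either by (3.5) or because $z_l\perp E^*$ for $l>b$. Thus (3.6) gives $M'\lambda\to p$. By (3.6) and (3.7),

$$\lambda[R]=-\sum_{l\le b}\langle p,z_l\rangle\,\zeta_l+o(1). \tag{3.8}$$

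Lemma 2.3 gives $q(p)\le q^*(p)<\infty$.

*Nothing more is read.* Let $p$ be a polynomial in $\xi$ with $p(0)=0$ and $q(p)<\infty$. Take the weights of Lemma 2.3. Then $\lambda[u]\to\langle p,u\rangle$ for all monomials of degree at most $r$, and in particular $g$ is bounded. Applying (3.6) to the monomials in $\xi$ of degree above $j$ shows that $p\in\Pi$. Hence $g\to p$.

For $l>b$ we have $\kappa\langle g,z_l\rangle=\lambda[\eta_l]\to0$. So the distance from $g$ to $E^*$ is $o(1/\kappa)$, and $p\in E^*$.

For $l\le b$ and $2\le n\le r$, this distance bound, (3.5) and $\kappa_l^n\le\kappa$ give

$$\lambda^0[\eta_l^n]=\kappa_l^n\langle g,z_l^n\rangle+o(1)\to0 .$$

Since $\lambda[\eta_l^n]\to0$, it follows that $\beta_{l,n}\to0$. Likewise $\lambda[\eta_l]\to0$ gives $\beta_{l,1}=-\kappa_l\langle g,z_l\rangle+o(1)$. Thus (3.8) holds for these weights also, and

$$q(p)=\lim\|\lambda[R]\|^2=q^*(p).$$

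Q.E.D.

For $k\ge2$, let $\mathcal L_k$ be the set of limits of $W_Y$ along shrinking clusters of at most $k$ stations.

**Theorem 3.2:**

(a) If $r=0$, then $s(x;X\cup Y)\to s(x;X)$ along every sequence satisfying (A) or (B). If $r\ge1$, every limit $W$ has the eigenvalue 1, and the limiting variance is smaller than $s(x;X)$ at some $x$.

(b) $\mathcal L_k$ contains a noisy limit if and only if $m\ge2$ and $1\le r\le k-2$.

(c) If $r=1$, then $\mathcal L_k$ is exactly the set of symmetric $m\times m$ matrices $W\ge0$ with largest eigenvalue 1 and rank at most $k-1$. Under (B), clusters of unbounded size give no limits outside $\mathcal L_{m+1}$.

**Proof:** First let $Y$ have $j+1$ stations, with $1\le j\le\min(r,N)$. Apply (2.4) to $u=R$, with $j$ in place of $N$. This gives $\|\lambda[R]\|=o(|M'\lambda|)$ uniformly in $\lambda$. Hence $M$ eventually has rank $j$, and

$$W_Y=\text{the projector on the row space of } M\;+\;o(1). \tag{3.9}$$

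Since $W_Y$ increases with $Y$, any limit of clusters of at least $j+1$ stations has the eigenvalue 1 with multiplicity at least $j$.

(a) If $r=0$, then $\mathcal D=\{0\}$ and Theorem 2.2 gives the result. If $r\ge1$, take $j=1$ above. Then $\Phi(W)$ is nonnegative definite and nonzero, and the $c_x$ span $\mathbb R^d$.

(b) If $r=0$ there is nothing to read. If $k\le r+1$, every limit is exact by (3.9). If $m=1$, clusters of at most $r+1$ stations are covered by (3.9), and larger clusters give $W=I$ because $d=r$.

In the remaining case, use Theorem 3.1(b) with $m_0=j=1$, $E^*=\Pi$ and $q^*(\xi)=1$. Here $b=m_1=1$. We obtain clusters of $r+2$ stations whose limit has $q(\xi)=1$, and is therefore noisy.

(c) Necessity follows from (a) and from $\operatorname{rank}W_Y\le k-1$. Conversely, let $W=\sum_iw_iv_iv_i'$ have at most $k-1$ terms, with orthonormal $v_i$, $0<w_i\le1$ and $w_1=1$. Write $\sigma,\zeta$ for $\sigma_{v_1},\zeta_{v_1}$, so that $R(tv_1)=\sigma(t)\zeta(t)$.

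If $w_i=1$, put a station at $\epsilon v_i$. If $w_i<1$, put one at

$$y_i=t_iv_1+\sigma(t_i)\,b_i,\qquad b_i=\{w_i/(1-w_i)\}^{1/2}v_i .$$

Choose the $t_i\to0$ so that the $\zeta(t_i)$ are asymptotically orthonormal. Then choose $\epsilon\to0$ so fast that $t_i\|R(\epsilon v_1)\|/\epsilon=o(\sigma(t_i))$. As a basis of weights take, respectively,

$$\frac{u(\epsilon v_i)-u(0)}{\epsilon},\qquad \frac1{\sigma(t_i)}\Big\{u(y_i)-u(0)-t_i\,\frac{u(\epsilon v_1)-u(0)}{\epsilon}\Big\}.$$

The corresponding rows of $M$ are $v_i'$ and $b_i'$. Since $R$ is $C^1$ with $\nabla R(0)=0$, we have $R(y_i)-R(t_iv_1)=o(\sigma(t_i))$. The corresponding remainders are therefore $o(1)$ and $\zeta(t_i)+o(1)$. By (2.2),

$$W_Y\to\sum_{w_i=1}v_iv_i'+\sum_{w_i<1}\frac{b_ib_i'}{1+|b_i|^2}=W .$$

The last assertion follows from (a), because every limit has rank at most $m$. Q.E.D.

For $r\ge1$ and one new station with limiting direction $v$, (3.9) gives $W=vv'$. The drop in variance is $(v'c_x)^2/(v'Sv)$, which recovers formulas (3.1)–(3.2) of Cabannes (1980).

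We now turn to three stations $y_1,y_2,y_3$ in the plane, one of them the origin. Label them so that the largest angle $\theta$ of the triangle is at $y_2$. Put

$$d_1=|y_2-y_1|,\qquad d_2=|y_3-y_2|,\qquad D=d_1+d_2,\qquad v=(y_2-y_1)/d_1 .$$

Choose the unit normal $n$ to $v$ so that $(y_3-y_2)/d_2=-v\cos\theta+n\sin\theta$. The change of slope along the straightened triangle is

$$\Delta u=\frac{u(y_2+d_2v)-u(y_2)}{d_2}-\frac{u(y_2)-u(y_1)}{d_1}.$$

Let $\tau=\|\Delta Z_0\|$, which is positive by nondegeneracy.

**Theorem 3.3:** Let $Z$ be isotropic in $\mathbb R^2$, of order $r\ge1$. The three stations become an exact reading of the tangent plane (that is, $W_Y$ tends to the projector on the linear forms) if and only if

$$\sin\theta/\tau\to\infty. \tag{3.10}$$

This holds whenever the two new stations approach along fixed noncollinear directions, at any speeds. If $r=1$, then

$$W_Y=vv'+\frac{\sin^2\theta}{\sin^2\theta+\tau^2}\,nn'+o(1). \tag{3.11}$$

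We have $\tau\asymp D$ if $r\ge2$, and $\tau\asymp D^{\nu-1}$ for a Matérn field with $1<\nu<2$.

**Proof:** Use the basis of weights

$$\lambda_1[u]=\frac{u(y_2)-u(y_1)}{d_1},\qquad \lambda_2[u]=\frac{u(y_3)-u(y_2)}{d_2}+\lambda_1[u]\cos\theta .$$

Since $\theta\ge\pi/3$, both $|y_3-y_2-d_2v|/d_2$ and $1+\cos\theta$ are at most $2\sin\theta$. Hence, for $C^1$ functions,

$$\lambda_1[u]=\partial_vu(0)+o(1),\qquad \lambda_2[u]=\Delta u+\sin\theta\,\{\partial_nu(0)+o(1)\}. \tag{3.12}$$

Let $r=1$. The rows of $M$ are $v'$ and $n'\sin\theta$. Since $\Delta R=\Delta Z_0$, the remainders have norms $o(1)$ and $\tau+o(\sin\theta)$. After $\lambda_2$ is divided by $(\sin^2\theta+\tau^2)^{1/2}$, the matrix $MM'+\Sigma$ tends to $I$. This proves (3.11), and with it the criterion (3.10).

Let $r\ge2$. For $C^2$ functions, $\Delta u=\tfrac12D\{\partial_v^2u(0)+o(1)\}$, so $\tau\asymp D$. By (3.12), the rows of $M$ are the polynomials

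$$v\cdot x+o(1),\qquad (n\cdot x)\sin\theta+\tfrac12D\,(v\cdot x)^2+o(D+\sin\theta).$$

Their span tends to the linear forms exactly when $\sin\theta/D\to\infty$. Now apply (3.9).

In both cases $\tau\to0$. The largest angle of a triangle has the largest sine, so fixed noncollinear directions keep $\sin\theta$ away from zero.

Finally, let $K$ be the radial covariance function and put $\gamma(t)=\{K(t)-K(0)\}/t$. Expanding the variance gives

$$\tau^2=\frac{2D}{d_1d_2}\{\gamma(D)-\gamma(d_1)-\gamma(d_2)\}.$$

For the Matérn covariance with $1<\nu<2$, this is $2D$ times the mean of $\gamma''(t_1+t_2)$ over $[0,d_1]\times[0,d_2]$. The power series of the Bessel function gives $\gamma''(t)\sim ct^{2\nu-3}$ with $c>0$. Since $2\nu-3>-1$, the mean is of order $D^{2\nu-3}$. Q.E.D.

For $K(h)=(1+h)e^{-h}$ we have $\gamma''(0)=2/3$, so $\tau^2\sim4D/3$. The stations of the introduction have $D\sim2h$ and $\sin^2\theta\sim4\kappa^2h$. There $S=I$ and $c_x=xe^{-|x|}$, so (3.11) and Theorem 2.2 give (1.2).

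We close with the consequences for design. They concern error-free measurements and a cluster of a fixed number of stations.

1. If the field has no derivative, the cluster is worth only one station in the limit.

2. If it has exactly one derivative, $m+1$ well-placed stations give $W=I$, and no larger cluster does better. A flat cluster can lose part or all of the transverse gradient. For a planar Matérn field with $1<\nu<2$, a triangle avoids this loss exactly when $\sin\theta\gg D^{\nu-1}$.

3. If it has more derivatives, and the spectral condition of Theorem 3.1(a) holds, a derivative can be read only if those obtained by differentiating its polynomial are read exactly. For instance, any reading of $\partial_1\partial_2Z(0)$, however noisy, comes with exact readings of $\partial_1Z(0)$ and $\partial_2Z(0)$.

The extra dimensions in Theorem 3.1(b) cannot all be dropped, as the case $m=1$ shows. For a fixed dimension $m\ge2$ and order $r\ge2$, Theorem 2.2 identifies the limit of any given convergent sequence of clusters, but we have not listed all of $\mathcal L_k$.
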